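# Tractability Frontiers of the Shapley Value for Quantiles with Polynomial Value Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Shapley value measures the contribution of a fact to the result of an aggregate query. For quantiles, Standke and Kimelfeld (2025) showed that it is computable in polynomial time over q-hierarchical conjunctive queries (CQs) without self-joins, provided that one relation determines the aggregated value. We ask which formulas that combine several relations can be aggregated without losing tractability.

We answer this question for every CQ without self-joins, every rational quantile $q\in(0,1)$, and every polynomial with rational coefficients, assuming FPT ≠ #W[1]. The criterion combines hierarchy conditions on the query with a geometric condition: the level sets of the polynomial must not contain arbitrarily long "zigzags." In two cases we obtain an explicit dichotomy between polynomial time and #P-hardness. The first is that of sums of polynomials, each determined by one relation. The second is that of quadratics $Ax^2+Bxy+Cy^2+\cdots$ over the product of two unary relations. These are tractable if $AC=0$ or $B^2/(AC)\in\{0,1,2,3\}$, and #P-hard otherwise.

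## 1 Introduction

The Shapley value [16] divides the result of a query among the facts that produce it. Livshits, Bertossi, Kimelfeld, and Sebag [12] determined its complexity for Boolean CQs without self-joins, and for sum and count over such CQs. More generally, an aggregate CQ $\alpha\circ\tau\circ Q$ evaluates a CQ $Q$, applies a *value function* $\tau$ to each answer, and aggregates the values with $\alpha$. Abramovich et al. [1] gave compilation-based algorithms for sum, count, min, and max. Khani and Assent [10] gave closed forms for moment-based aggregates over a single relation.

Closest to our work is that of Standke and Kimelfeld [17], who found the tractability frontier of quantiles for *localized* value functions, that is, those determined by one atom. Without self-joins, the q-hierarchical CQs are tractable for every localized $\tau$, and every other CQ is #P-hard for some localized $\tau$. They also showed that locality cannot simply be dropped, since a divisibility test makes max hard on a Cartesian product. They left open both the non-localized case and the classification of individual value functions.

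Yet a join is often written in order to combine columns. For example, the median of $x-y$ over $R(x),T(y)$ is the Hodges–Lehmann estimate of the shift between two samples. We therefore ask: *which formulas can be placed inside a median?* We study this question for all formulas built from attributes and rational constants by addition, subtraction, and multiplication. Throughout, CQs have no self-joins, databases may contain exogenous facts, and we consider data complexity.

**Contributions.** We classify every pair of a CQ and a nonzero polynomial value function (Theorem 3.1). Two conditions concern the shape of the query and the position of the variables of $\tau$. Violating either one gives #P-hardness. These conditions allow $\tau$ to go beyond one atom in a single way: it may combine two sibling nodes of the variable hierarchy.

The third condition concerns $\tau$ itself. Start at a point of a level set $\tau(x,y)=a$, move to another of its points by changing only $x$, then only $y$, and so on. If such zigzags, taken without shortcuts, have bounded length, then the Shapley value is computable in polynomial time. Otherwise it is not, unless FPT = #W[1].

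For sums of localized polynomials, and for quadratics over two unary relations, every intractable case is #P-hard (Corollaries 6.1 and 6.2). The table gives examples for the median. All of its CQs are q-hierarchical.

| CQ (all variables free) | Polynomial time | #P-hard |
|---|---|---|
| $R(x),T(y)$ | $x-y$, $\;xy$, $\;x^2+xy+y^2$ | $(x-y)^2$, $\;x^2+xy+2y^2$ |
| $R(x),S(y),T(z)$ | $x+y$ | $x+y+z$ |
| $R(z,x),S(z),T(y)$ | $z+y$ | $x+y$ |

Several ingredients have precedents. Zigzags on plane curves appear in John's study of the wave equation [9] and as the "group of the walk" in the quarter plane [3]. Our dynamic program extends the Mann–Whitney recurrence [13] in the manner usual for bounded clique-width (e.g., [11]). Our hard instances are chains of half-graphs, a known source of large clique-width [5] and of hardness in permutation pattern counting [7]. Recovering counts from Shapley values by interpolation follows [12]. Tziavelis et al. [18] classified quantiles of sums over joins for a different task, namely evaluation in quasilinear time.

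**Organization.** After the preliminaries (Section 2), we state the classification (Section 3) and prove its positive and negative sides (Sections 4 and 5). We then treat sums and quadratics (Section 6) and conclude (Section 7). The longer proofs are in the Appendix.

## 2 Preliminaries

**Conjunctive queries.** Constants are rational numbers written in binary. For a variable $x$ of $Q$, let $\mathrm{atoms}(x)$ be the set of atoms containing $x$. Two variables are *comparable* if one of their atom sets contains the other. We call $y$ an *ancestor* of $x$ if $\mathrm{atoms}(x)\subsetneq\mathrm{atoms}(y)$. The CQ is *all-hierarchical* if incomparable variables never share an atom. It is *q-hierarchical* [2] if, in addition, all ancestors of free variables are free. Its *components* are the maximal sets of atoms connected through shared variables.

**Quantiles.** Fix $q=\mu/\beta$ with coprime integers $0<\mu<\beta$. For a bag $S$ with elements $s_1\le\dots\le s_n$, let $\mathsf{Qnt}_q(S)=\frac12(s_{\lceil qn\rceil}+s_{\lfloor qn\rfloor+1})$, and let $\mathsf{Qnt}_q(\emptyset)=0$. The *balance* of $S$ at $a$ is
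$$V_a(S)=\beta\cdot|\{i:s_i\le a\}|-\mu n .$$
Then $s_{\lceil qn\rceil}\le a$ iff $V_a\ge0$, and $s_{\lfloor qn\rfloor+1}\le a$ iff $V_a>0$. Let $\theta(V)$ be $0$, $\frac12$, or $1$ when $V$ is negative, zero, or positive, respectively. If $S$ is nonempty and its elements are among $a_1<\dots<a_h$, then
$$\mathsf{Qnt}_q(S)=a_h-\sum_{i<h}(a_{i+1}-a_i)\,\theta(V_{a_i}(S)).\tag{1}$$

**The Shapley value.** A database $D$ consists of endogenous facts $D^{\mathsf n}$ and exogenous facts $D^{\mathsf x}$. The utility $\nu(E)$ of $E\subseteq D^{\mathsf n}$ is the quantile of the bag of values $\tau(t)$ for $t\in Q(E\cup D^{\mathsf x})$. We use Owen's formula [14]:
$$\mathrm{Shapley}(f,\nu)=\int_0^1\mathbb E_p\big[\nu(E\cup\{f\})-\nu(E)\big]\,dp.\tag{2}$$
Here $E$ contains each endogenous fact other than $f$ independently with probability $p$. We write $\mathrm{SV}(Q,\tau)$ for the problem of computing this value, given $D$ and $f$.

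For an algorithm, it suffices to compute $\sum_{|E|=k}\nu(E)$ for every $k$ [17]. For lower bounds, we use that (2) is linear in $\nu$. We also use that a polynomial $F$ of degree at most $n$ can be recovered in polynomial time from its *moments* $\int_0^1(1-p)^rF(p)\,dp$ for $0\le r\le n$, by inverting a Hilbert matrix.

**Known results.** The *width* of a vertex ordering of a graph is the maximum rank over $\mathbb F_2$ of the adjacency matrix between a prefix and its complement.

- **(K1)** For a q-hierarchical CQ, the number of $k$-subsets of $D^{\mathsf n}$ that yield exactly $\ell$ answers is computable in polynomial time [17, Section 5.1].
- **(K2)** The Shapley value is #P-hard for every non-hierarchical Boolean CQ. For $R(x),S(x,y),T(y)$, this holds even if $S$ is exogenous [12].
- **(K3)** For fixed $w$, an ordering of width at most $w$ can be found in polynomial time if one exists [8].
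- **(K4)** Counting $k$-cliques is #W[1]-complete with parameter $k$ [4], and #P-hard when $k$ is part of the input [15].

Hardness is under Turing reductions. We also use standard properties of semialgebraic sets [6]: effective quantifier elimination, smooth cell decomposition, dimension theory, and definable choice, including the choice of representatives of an equivalence relation.

## 3 The Classification

Let $\tau$ be a polynomial with rational coefficients in the free variables of $Q$, and let $\mathrm{vars}(\tau)$ be the set of variables that occur in it. This set is a *chain* if its variables are pairwise comparable. It is a *fork* if it can be partitioned into tuples $c,x,y$, with $x$ and $y$ nonempty, so that:

- all variables of $x$ have the same atom set, all variables of $y$ have the same atom set, and these two sets are disjoint;
- the variables of $x$ and of $y$ have the same ancestors, which include all variables of $c$.

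For a fork, write $\tau(c,x,y)$. We call the real values of $x$ *left points* and those of $y$ *right points*. Fix a real value of $c$ and a real level $a$. A left point and a right point form a *contact* if
$$\tau(c,x,y)=a,\qquad\nabla_x\tau(c,x,y)\ne0,\qquad\nabla_y\tau(c,x,y)\ne0 .$$
The contacts are the edges of an infinite bipartite graph $\Gamma_{c,a}$. A *zigzag* is an induced path in some $\Gamma_{c,a}$. We say that $\tau$ has *bounded zigzags* if a single number bounds their length for all $c$ and $a$.

**Theorem 3.1.** *Let $Q$ be a CQ without self-joins, let $q\in(0,1)$ be rational, and let $\tau$ be a nonzero polynomial with rational coefficients. Consider the following conditions.*

1. *$Q$ is all-hierarchical, and every component that contains a variable of $\tau$ is q-hierarchical.*
2. *$\mathrm{vars}(\tau)$ is a chain or a fork.*
3. *If it is a fork, then $\tau$ has bounded zigzags.*

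*If all three hold, then $\mathrm{SV}(Q,\tau)$ is solvable in polynomial time. If Condition 1 or 2 fails, then it is #P-hard. If only Condition 3 fails, then it is not solvable in polynomial time unless FPT = #W[1].*

**Example 3.2.** Let $\tau=x^2+xy+y^2$ and $g(t)=t^3-at$. Then $(x-y)(\tau-a)=g(x)-g(y)$. So $g$ is constant along a zigzag, which therefore has at most six points. In contrast, for $\tau=(x-y)^2$ and $a=1$, the points $0,1,\dots,N$, taken alternately as left and right, form a zigzag for every $N$. ◇

## 4 An Algorithm for Bounded Zigzags

The geometric condition enters through the following lemma, proved in Appendix A.

**Lemma 4.1.** *If $\tau(c,x,y)$ has bounded zigzags, then there is a constant $w$ with the following property. Let $c$ be rational, let $X$ and $Y$ be finite sets of left and right points, and let $a\notin\tau(c,X,Y)$. Then the bipartite graph $\{(x,y)\in X\times Y:\tau(c,x,y)<a\}$ has an ordering of width at most $w$.*

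We now prove the positive side of Theorem 3.1.

**Components without variables of $\tau$.** Such a component multiplies all multiplicities by its number of answers. By (1), this leaves the quantile unchanged unless that number is zero. So only the Boolean version of the component matters, and we handle it by (K1) and a convolution over subset sizes. This settles the case of constant $\tau$. Otherwise, we may assume that $Q$ is q-hierarchical.

Let $a$ differ from all values of $\tau$ on tuples of constants of $D$. By (1), it suffices to compute, for polynomially many such $a$, the following *table*. For each $(k,e,n)$, it gives the number of $k$-subsets that yield $n$ answers, of which $e$ have a value below $a$. Facts that occur in no homomorphism only contribute binomial factors.

**Descending to the fork.** Suppose that $\mathrm{vars}(\tau)$ is a fork. Let $z_1,\dots,z_h$ be the ancestors of the variables in $x$, ordered by decreasing atom sets. They are all free. After constants are substituted for $z_1,\dots,z_{i-1}$, the set $\mathrm{atoms}(z_i)$ is a component that contains all remaining variables of $\tau$.

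The other components multiply $e$ and $n$ by their number of answers, whose distribution is given by (K1). Different values of $z_i$ use disjoint facts and give disjoint answers, so their tables combine by convolution. These are the two combination steps of [17].

It remains to treat the product of the components of $x$ and $y$, with $c$ fixed. Let $X$ and $Y$ be the sets of values of these tuples. Each $v\in X\sqcup Y$ has a multiplicity $m(v)$, the number of answers of its component that extend it. The multiplicities depend on disjoint sets of facts, and (K1) gives the distribution of each. With $\sim$ denoting adjacency in the graph of Lemma 4.1,
$$e=\sum_{x\sim y}m(x)m(y),\qquad n=\Big(\sum_{x\in X}m(x)\Big)\Big(\sum_{y\in Y}m(y)\Big).$$

**Sweeping the graph.** Find an ordering of width at most $w$ by (K3), and process the vertices in this order. Group the processed vertices by their side and by their neighborhood among the unprocessed vertices. There are at most $2^{w+1}$ groups, and groups only merge as the sweep advances.

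A state records the number of chosen facts, the part of $e$ accumulated so far, and the total multiplicity of each group. A new vertex of multiplicity $m$ increases $e$ by $m$ times the total multiplicity of its adjacent groups. There are polynomially many states, and counting the subsets that lead to each state gives the table.

For a chain, let $x$ consist of the variables of $\tau$ with the smallest atom set. The same procedure applies, with $Y$ a single dummy vertex of multiplicity one. ∎

## 5 Hardness

### 5.1 General Machinery

We use *labelled* databases. Their constants are symbols, each used for one variable and carrying a rational label, and $\tau$ is evaluated on the labels. Different symbols may have equal labels.

This does not make the problem harder. The desired Shapley value has a known denominator of polynomial length, and changing every value by at most $\delta$ changes a quantile by at most $\delta$. So we can replace the symbols by distinct rationals exponentially close to their labels, and round the result.

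We describe a database by a list of valuations of the variables. Its facts are the images of the atoms. Variables that we do not mention take one fixed symbol, and facts are exogenous unless stated otherwise. In each construction below, the homomorphisms are exactly the listed valuations.

Fix a rational point $\pi$ at which $\tau$ and all derivatives $\partial_u\tau$, for $u\in\mathrm{vars}(\tau)$, are nonzero. By default, the symbols for a variable $u$ have label $\pi_u$.

### 5.2 Hardness from the Shape of the Query

**Lemma 5.1.** *If Condition 1 fails, then $\mathrm{SV}(Q,\tau)$ is #P-hard.*

*Proof.* With default labels, the utility is $\tau(\pi)$ times the Boolean version of $Q$. So (K2) applies if $Q$ is not all-hierarchical.

Otherwise, some component contains a variable $u$ of $\tau$ and a free variable $x$ with an existential ancestor $y$. We adapt the set-cover reduction of [17]. Take a family of nonempty sets whose union has $n$ elements, and let $(x,y)$ range over the pairs of an element and a set containing it. Make the facts of one atom with $y$ but without $x$ endogenous. The answers then correspond to the $N(E)$ covered elements, and they all have the value $a_0=\tau(\pi)$.

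Using fresh symbols for all variables of the component, we can add exogenous answers of value $a_0$. By also changing the label of $u$, we can add answers of a value $a_1>a_0$. Add $i\ge1$ answers of the first kind and $j$ of the second, where $(\beta-\mu)(n+i)=\mu j$. The balance at $a_0$ becomes $(\beta-\mu)(N(E)-n)$. By (1), the utility is
$$a_1-\tfrac12(a_1-a_0)\,[E\text{ is a cover}].$$

Apply this after extending a given family by a new element and $r+1$ copies of its singleton. By (2), the Shapley value of one copy gives the $r$th moment of the probability of covering the original elements. We thus obtain the number of set covers, which is #P-hard to compute [15]. ∎

**Lemma 5.2.** *If $Q$ is all-hierarchical and Condition 2 fails, then $\mathrm{SV}(Q,\tau)$ is #P-hard.*

The proof is in Appendix B. Near $\pi$, the polynomial behaves like a sum, and the query can simulate $x+y+z$ over a product of three relations. The third relation then encodes an arbitrary bipartite graph between the first two.

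### 5.3 Hardness from Long Zigzags

A zigzag is *clean* if no two nonconsecutive points on opposite sides satisfy $\tau=a$.

**Lemma 5.3.** *If $\tau$ has a zigzag with $N$ points, then it has a clean one with $N$ points.*

*Proof.* Keep $c$ fixed, and consider the $N-1$ equations $\tau=a$ for consecutive points, with unknowns $v_1,\dots,v_N,a$. Each equation has a nonzero gradient in a new point. Hence the solutions form a manifold near the given zigzag.

Suppose that a nonconsecutive pair $v_i,v_j$ satisfies $\tau=a$. It is not a contact, so one gradient vanishes, say the one in $v_i$. Solving the linearized equations outward from $j$ gives a tangent vector with $\dot v_j=0$ and $\dot a=1$. Along it, the function $\tau-a$ of this pair has derivative $-1$.

So each of these finitely many functions has a nonzero differential on the manifold. Move slightly in a tangent direction on which none of the differentials vanishes. This removes all unwanted equalities, creates no new ones, and preserves the contacts. ∎

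**Lemma 5.4.** *Let $\mathrm{vars}(\tau)$ be a fork. Given a graph $G$, a number $k\le|G|$, and a clean zigzag with $2k+6$ points, we can count the $k$-cliques of $G$ using an oracle for $\mathrm{SV}(Q,\tau)$. If the zigzag and its parameter $c$ are rational, the time is polynomial in the input length. If they are real algebraic, the time is $g\cdot|G|^{O(1)}$, where $g$ is computable from the zigzag.*

The proof is in Appendix C. We place a small cluster of facts around each point of the zigzag. Modulo a prime, these clusters simulate a nondeterministic machine with one counter for each right point.

If Condition 3 fails, then clean zigzags of every length exist by Lemma 5.3. An algebraic one can be computed from $k$ by quantifier elimination. Lemma 5.4 is then a parameterized reduction from counting cliques. This completes the proof of Theorem 3.1.

## 6 Sums and Quadratic Polynomials

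**Corollary 6.1.** *In the setting of Theorem 3.1, suppose that the variables of each monomial of $\tau$ occur together in some atom. Then $\mathrm{SV}(Q,\tau)$ is solvable in polynomial time if Conditions 1 and 2 hold, and is #P-hard otherwise.*

*Proof.* For a fork, we have $\tau=\tau_1(c,x)+\tau_2(c,y)$. The endpoints of any path with three contacts then form a contact. So zigzags have at most three points. ∎

**Corollary 6.2.** *Let $Q(x,y)\leftarrow R(x),T(y)$, let $q\in(0,1)$ be rational, and let $\tau=Ax^2+Bxy+Cy^2+A'x+C'y+F$ have rational coefficients. Then $\mathrm{SV}(Q,\tau)$ is solvable in polynomial time if $AC=0$ or $B^2/(AC)\in\{0,1,2,3\}$, and is #P-hard otherwise.*

*Proof.* We may assume that $\tau$ contains both variables. If $AC=0$, then each point on one of the sides has at most one contact, so zigzags have at most three points.

Let $AC\ne0$. Consecutive contacts of a zigzag are exchanged by one of the involutions
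$$\iota_1(x,y)=\Big(-x-\frac{By+A'}{A},\,y\Big),\qquad \iota_2(x,y)=\Big(x,\,-y-\frac{Bx+C'}{C}\Big).$$
Both preserve $\tau$. The linear part of $\iota_2\iota_1$ has determinant $1$ and trace $\gamma-2$, where $\gamma=B^2/(AC)$.

For $\gamma=0,1,2,3$, this linear part has order $2,3,4,6$, respectively, and no eigenvalue $1$. So $\iota_2\iota_1$ has a fixed point and the same order. The contacts of a zigzag thus lie in an orbit of size at most $12$, and Theorem 3.1 applies.

For every other rational $\gamma$, the order is infinite. Indeed, for $\gamma=4$ the linear part is unipotent and is not the identity. In the remaining cases, its trace is not an integer in $[-2,2]$, so its eigenvalues are not roots of unity. Hence no nonempty alternating word in $\iota_1,\iota_2$ is the identity, and each fixes at most a line.

Given $N$, some point $P_0=(i,i^2)$ with $i=O(N)$ is fixed by no such word of length at most $2N$. Applying the involutions alternately gives distinct rational points $P_0,\dots,P_N$ on one level curve, with $O(N)$ bits each. Let $v_i$ be the coordinate shared by $P_{i-1}$ and $P_i$. The horizontal or vertical line at $v_i$ meets the curve in exactly these two points, and both are simple roots. So $v_1,\dots,v_N$ is a clean zigzag. Lemma 5.4 and (K4) give #P-hardness. ∎

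The four exceptional values correspond to the four Weyl groups of rank two. They arise here from the classical crystallographic restriction.

## 7 Concluding Remarks

Assuming FPT ≠ #W[1], we classified the Shapley value of rational quantiles for all CQs without self-joins and all polynomial value functions with rational coefficients. Two questions about Condition 3 remain. We do not know whether it is decidable in general, although each particular bound on zigzags can be tested. We also do not know whether its failure always gives #P-hardness, because long zigzags might require very long numbers. Other directions are the corresponding classifications for count-distinct and has-duplicates, which depend on exact equalities between values rather than on their order.

## A Proof of Lemma 4.1

Shortest paths are induced, so the components of all graphs $\Gamma_{c,a}$ have uniformly bounded diameter. Hence, lying in the same component is a semialgebraic relation over $\mathbb Q$, uniformly in $(c,a)$. We omit $c$ from the arguments of $\tau$.

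**Step 1: all contacts at a point have parallel gradients with respect to that point.** By symmetry, consider a left point $x$. Suppose that $(x,y_1)$ and $(x,y_2)$ are contacts whose gradients in $x$ are independent. Choose $e_i$ with $\nabla_y\tau(x,y_i)\cdot e_i\ne0$. The implicit function theorem gives smooth functions $g_1,g_2$ such that, for $x'$ near $x$ and small $t$,
$$\tau(x',y_i+te_i)=a\iff t=g_i(x').$$
Their gradients at $x$ are independent. So $(g_1,g_2)$ takes every small value $(s,t)$ at some point $x(s,t)$ near $x$. For distinct small $s_1,s_2,\dots$, the sequence
$$y_1+s_1e_1,\;\; x(s_1,s_1),\;\; y_2+s_1e_2,\;\; x(s_2,s_1),\;\; y_1+s_2e_1,\;\; x(s_2,s_2),\;\dots$$
gives arbitrarily long zigzags, a contradiction.

**Step 2: every component has empty interior.** Suppose otherwise. Then, for some $v_0$ and $\ell\ge1$, the endpoints of the walks of length $\ell$ from $v_0$ contain an open set. By definable choice and smooth cell decomposition, there is a differentiable family of walks $v_0,v_1(s),\dots,v_\ell(s)=s$, with $s$ ranging over an open set.

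Let $\omega_i^-$ and $\omega_i^+$ be the gradients with respect to $v_i$ at its preceding and following contacts. Differentiating the equations $\tau=a$ gives
$$\omega_i^+\cdot dv_i+\omega_{i+1}^-\cdot dv_{i+1}=0 .$$
We have $dv_0=0$, and $\omega_i^-$ is parallel to $\omega_i^+$ by Step 1. By induction, $\omega_\ell^-\cdot ds=0$. This contradicts $\omega_\ell^-\ne0$.

**Step 3: the ordering.** For the given $c$, suppose first that $\tau$ does not depend on $x$, or does not depend on $y$. Then the graph is complete bipartite apart from isolated vertices, and every ordering has width at most $2$.

Otherwise, let $d$ be the dimension of the space of pairs $(x,y)$. The set where $\nabla_x\tau=0$ or $\nabla_y\tau=0$ has dimension at most $d-1$. So it meets the level set $\tau=a$ in dimension at most $d-2$, except for finitely many algebraic levels $a$.

Perturb $a$ and the points of $X\sqcup Y$, without changing the graph, so that $a$ and all coordinates are algebraically independent over $\mathbb Q$. For distinct points $u,v$ of $X\sqcup Y$, the point $v$ then avoids every semialgebraic set with empty interior that is defined over $\mathbb Q(a,u)$. In particular, by Step 2, the points lie in distinct components.

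Definable choice gives a semialgebraic map $\rho$ into some $\mathbb R^N$, uniform in $(c,a)$, whose fibres are the components. Order $X\sqcup Y$ lexicographically by $\rho$.

Consider the prefix ending in $u$, and let $\Omega=\{v:\rho(v)\le_{\rm lex}\rho(u)\}$. This is a union of components. Decompose the left and right spaces into cells compatible with $\Omega$ and defined over $\mathbb Q(a,u)$. The number of cells is at most a constant $w_0$ that depends only on $\tau$. Every point of $X\sqcup Y$ other than $u$ lies in an open cell.

Take an open left cell and an open right cell, exactly one of which is in $\Omega$. Their product contains no contact. So the zeros of $\tau-a$ in the product have codimension at least two and do not disconnect it. Thus $\tau-a$ does not change sign there.

It follows that points of the prefix in the same open cell have the same neighbors outside the prefix. The matrix of the cut has at most $w_0+1$ distinct rows. ∎

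## B Proof of Lemma 5.2

We use an intermediate game. It has *rows* $i$ and *columns* $j$, with integer weights $r_i$ and $c_j$, and a nonempty bag $Z$ of integers. Rows and columns may be endogenous, but at least one of each is exogenous. The utility is the quantile of the numbers $r_i+c_j+z$, over the present rows, the present columns, and $z\in Z$.

### B.1 Simulating the game

The set $\mathrm{vars}(\tau)$ contains either three pairwise incomparable variables, or two incomparable variables with different ancestors. To see this, suppose that neither occurs, and take incomparable $x,y\in\mathrm{vars}(\tau)$. Every other variable $u$ of $\tau$ is comparable to one of them, say $x$. If $x$ were an ancestor of $u$, then $u$ and $y$ would be incomparable with different ancestors. So $u$ is an ancestor of $x$ or has the same atoms. Then $\mathrm{vars}(\tau)$ is a fork, contrary to assumption.

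Given three pairwise incomparable variables, let them range independently over the rows, the columns, and the occurrences in $Z$, with the corresponding weights. The facts of one atom of the first variable represent the rows, and those of one atom of the second represent the columns.

In the other case, we may assume that $x$ has an ancestor $v$ that is not an ancestor of $y$. Then $v$ and $y$ share no atom. Let $(v,x,y)$ range over the triples $(i,(i,z),j)$, whose symbols have weights $0$, $r_i+z$, and $c_j$. The rows are represented by an atom with $v$ but without $x$, and the columns by an atom with $y$.

In both cases, give a symbol of weight $t$ for $u\in\mathrm{vars}(\tau)$ the label $\pi_u+\varepsilon t/\partial_u\tau(\pi)$. The answers have values $\tau(\pi)+\varepsilon(r_i+c_j+z)+O(\varepsilon^2)$. Some answer is always present, so $\tau(\pi)$ cancels from all marginal contributions. For exponentially small $\varepsilon$, dividing by $\varepsilon$ and rounding gives the Shapley value in the intermediate game.

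### B.2 Hardness of the game

Let $G$ be a bipartite graph on endogenous rows and columns $1,\dots,n$. Add exogenous rows and columns $0$ and $n+1$. Put $r_i=-(n+2)i$ and $c_j=-j$. The numbers $s_{ij}=-r_i-c_j$ take each value in $\{0,\dots,T\}$ once, where $T=(n+2)^2-1$.

Let $K=n^2+2$ and $\Lambda=K(T+1)^2$. Choose a bag $Z$ over $\{0,\dots,T+1\}$, of size $\beta\Lambda$, such that $F(t)=|\{z\in Z:z\le t\}|$ satisfies
$$F(s_{ij})=\mu\Lambda+K(s_{ij}-T-1)+[ij\in G].$$
These numbers are nonnegative and strictly increasing in $s_{ij}$. They leave at least $\Lambda$ elements equal to $T+1$.

The balance at an integer $a$ is $\beta\sum(F(a+s_{ij})-\mu\Lambda)$, summed over the present pairs. Let $v$ be the balance at $0$ divided by $\beta$. Then $-\Lambda\le v\le-2$, and $v\bmod K$ is the number of present edges of $G$.

Consider two changes to $Z$.

- Moving one element from $1$ to $0$ changes only $F(0)$. It affects only balances at $a\le0$.
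- Moving $k\le\Lambda$ elements from $T+1$ to $T$ changes only $F(T)$. It affects only balances at $a\ge0$.

The pairs with $s_{ij}=0$ and $s_{ij}=T$ are always present. By (1), the alternating sum of the four resulting utilities is, up to sign,
$$\theta(v+k+1)-\theta(v+k)-\theta(v+1)+\theta(v)=\tfrac12[v=-k]+\tfrac12[v=-k-1].$$
Taking $k=1,2,\dots$ in turn, we obtain the Shapley values of all games $[v=-k]$. Their sum over $k\not\equiv0\pmod K$ is the Shapley value of the game "some edge of $G$ is present." This is #P-hard by (K2). ∎

## C Proof of Lemma 5.4

Let $L=k+1\ge2$. The zigzag contains consecutive points
$$x_1,\,y_1,\,\dots,\,x_L,\,y_L,\,x_{L+1},\,y^*,\,x^*.$$
Discard $x_{L+1}$, and call the remaining points *bases*.

A *layout* is a finite set of endogenous and exogenous vertices, each with a base and an integer position. Left vertices have odd positions and right vertices have even positions, with one exception below. All positions will be polynomially bounded.

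### C.1 Realizing a layout

For every base $b$, choose a direction $e_b$ that is orthogonal to none of the gradients with respect to $b$ at its contacts with other bases. Rescale these directions along the path so that each such contact $(x,y)$ satisfies
$$\nabla_x\tau\cdot e_x=-\nabla_y\tau\cdot e_y=:\gamma_{xy}\ne0 .$$

Consider a left vertex $u$ with base $x$ and position $t$, and a right vertex $v$ with base $y$ and position $t'$. If $x$ and $y$ are consecutive, define $u\sim v$ by $\gamma_{xy}(t-t')<0$. Otherwise, define it by $\tau(c,x,y)<a$.

Our layouts will have one *probe*: an exogenous vertex $u_0$ at $x^*$ and an endogenous vertex $v_0$ at $y^*$, with equal positions. Place each vertex with base $b$ and position $t$ at the point $b+\varepsilon te_b$. Pairs with consecutive bases then have value $a+\varepsilon\gamma_{xy}(t-t')+O(\varepsilon^2)$. Since the zigzag is clean, for small $\varepsilon$ every pair other than the probe lies strictly below the probe if $u\sim v$, and strictly above it otherwise.

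The polynomial $\tau(c,\cdot,\cdot)$ is not a sum of a function of $x$ and a function of $y$. Indeed, it equals $a$ on exactly three pairs of $\{x_1,x_2\}\times\{y_1,y_2\}$. Perturb $c$ and the points to rationals, preserving this property and the strict inequalities, so that all pair values are distinct. This requires avoiding polynomially many nonzero polynomials of bounded degree, which we do one coordinate at a time. All these choices fit within the time bounds of the lemma.

We encode the result as a labelled database. The tuples $x$ and $y$ of the fork range independently over the left and right vertices, and the variables of $c$ receive their chosen labels. The vertices are represented by the facts of one atom of $x$ and one atom of $y$.

For a set of present vertices, let $V=\sum_{u,v}(\beta[u\sim v]-\mu)$, summed over the present left–right pairs. If $v_0$ is present, then by (1) the coefficient of the probe's value in the quantile is
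$$\kappa(V)=\theta(V+\beta)-\theta(V).$$
This is positive for $-\beta\le V\le0$, and zero otherwise.

Choose replacements $u_0',v_0'$ for the points of the probe, so close that the order of all values is preserved, and such that
$$\delta=\tau(c,u_0',v_0')-\tau(c,u_0',v_0)-\tau(c,u_0,v_0')+\tau(c,u_0,v_0)\ne0 .$$
They exist because $\tau(c,\cdot,\cdot)$ is not additive. In the alternating sum of the four utilities, every pair except the probe cancels. What remains is $\delta\,\kappa(V)$ if $v_0$ is present, and zero otherwise. So four oracle calls for $v_0$ give
$$\int_0^1\mathbb E_p[\kappa(V)]\,dp,\qquad\text{with $v_0$ present.}\tag{3}$$

### C.2 Recovering the distribution of the balance

**Claim C.1.** *Take a layout with $n$ vertices on the bases $x_1,y_1,\dots,x_L,y_L$, and let $W(E)=\sum_{u,v}(\beta[u\sim v]-\mu)$ over its present pairs. With polynomially many uses of (3), we can count the subsets $E$ of each size with each value of $W$.*

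*Proof.* Let $N_1=4\beta n^2$, $N_2=5nN_1$, and $N_3=3\beta nN_2$. Add $N_3$ exogenous vertices at $x^*$, in distinct positions. By choosing its position, we can give a vertex at $y^*$ any number of neighbors among them. At $y^*$, add:

- the vertex $v_0$, sharing its position with an extreme vertex $u_0$ at $x^*$, so that it has no neighbors at $x^*$;
- $N_1-1$ exogenous vertices with a total of $o$ edges to vertices at $x^*$, for any chosen $o\in[0,(N_1-1)N_3]$;
- $r\le n$ endogenous *extra* vertices, each with $N_2$ neighbors at $x^*$.

Let $i$ be the number of present extra vertices. Let $\ell_X$ be the sum of $\beta[u\sim v_0]-\mu$ over the present original left vertices $u$. Define $\ell_Y$ symmetrically, using $u_0$. Then $V=V'+\beta o-\mu N_1N_3$, where
$$V'=W+(N_1+i)\ell_X+\beta N_2\,i+N_3(\ell_Y-\mu i).$$

Call an integer tuple $(W,\ell_X,i,\ell_Y)$ *admissible* if
$$|W|\le\beta n^2,\qquad|\ell_X|,|\ell_Y|\le\beta n,\qquad0\le i\le n,\qquad\mu W+\ell_X\ell_Y\equiv0\pmod\beta .$$
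Every tuple that occurs is admissible. Indeed, if $n_X$ left and $n_Y$ right original vertices are present, then modulo $\beta$ we have $W\equiv-\mu n_Xn_Y$, $\ell_X\equiv-\mu n_X$, and $\ell_Y\equiv-\mu n_Y$.

Distinct admissible tuples have values of $V'$ at distance at least $\beta$. If they differ in $\ell_Y-\mu i$, or else in $i$, or else in $\ell_X$, this follows from the size of $N_3$, $N_2$, or $N_1$, respectively. If they differ only in $W$, it follows from the congruence.

For admissible tuples, $|V'|+\beta\le(2\beta n+1)N_3$. As $o$ varies, the offset $\beta o-\mu N_1N_3$ takes every multiple of $\beta$ up to this bound in absolute value.

Put $w_h=\int_0^1\Pr_p[V'=h]\,dp$. For an admissible value $h$, use the offset $-\beta\lceil h/\beta\rceil$. Then (3) is a known linear combination of the numbers $w_{h'}$. In it, $w_h$ has a positive coefficient and no larger admissible value occurs. So we recover all $w_h$ in increasing order.

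Summing over the tuples with $i=0$ and $W=b$ gives $\int_0^1(1-p)^r\Pr_p[W=b]\,dp$. The moments for $r=0,\dots,n$ determine the polynomial $\Pr_p[W=b]$, and hence the required counts. ∎

### C.3 Simulating a counter machine

Let $P\equiv-1\pmod{4\beta}$ be a prime of polynomial magnitude, and let $M=(P-1)/2$. Then $M$ is coprime to $\beta$. Find $\lambda\in\mathbb F_P$ of order $M$ by exhaustive search. By Claim C.1, we can compute
$$\Psi=\sum_E(-1)^{|E|}\lambda^{W(E)}\in\mathbb F_P .$$

Consider a machine with counters $d_1,\dots,d_L\in\mathbb Z_M$, initially zero. A program is a sequence of instructions of two kinds.

- $\mathsf{move}(l)$ chooses an amount in $\mathbb Z_M$, adds it to $d_l$, and subtracts it from $d_{l-1}$ if $l>1$.
- $\mathsf{test}(l,S)$ rejects unless $d_l\in S$.

**Claim C.2.** *Suppose that a program has $m$ moves, and that every accepting run chooses only nonzero amounts and ends with all counters zero. Then we can construct, in polynomial time, a layout for which $\Psi$ is $2^m$ times the number of accepting runs, modulo $P$.*

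*Proof.* Let $H_l(t)$ be the number of present vertices at $x_l$ with position below $t$, and let $H_{L+1}=0$. For a right vertex $v$, put $\phi(v)=\sum_u(\beta[u\sim v]-\mu)$ over the present left vertices. If $v$ has base $y_l$ and position $t$, then
$$\phi(v)=\beta\big(\sigma_lH_l(t)+\sigma_l'H_{l+1}(t)\big)+\Phi_l .$$
Here $\sigma_l,\sigma_l'$ are fixed signs, and $\Phi_l$ is a fixed integer linear combination of the totals $H_1(\infty),\dots,H_L(\infty)$.

Choose signs $\eta_l$ with $\sigma'_l=-\sigma_l\eta_l\eta_{l+1}$, and put $d_l(t)=\eta_lH_l(t)-\eta_{l+1}H_{l+1}(t)$. Then
$$\phi(v)=\sigma_l\eta_l\,\beta\,d_l(t)+\Phi_l .$$
We read positions as time, and $d_l(t)\bmod M$ as the content of counter $l$.

Prefix the program with $\mathsf{test}(l,\{0\})$ for all $l$. Give the instructions disjoint intervals of positions, in program order, and implement them as follows.

- For $\mathsf{move}(l)$, place $P-1$ endogenous vertices at $x_l$, in one position. If $j$ of them are present, the amount moved is $\eta_lj$.
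- For $\mathsf{test}(l,S)$, place $M$ exogenous vertices at $x_l$, in consecutive odd positions. Together they have no effect modulo $M$. For each residue $g\notin S$, place $P-1$ endogenous vertices at $y_l$ just after the $j$th of them, where $\eta_lj\equiv-g\pmod M$.

If counter $l$ holds $d_l$ when a test begins, then the vertices for $g$ have $\phi\equiv\pm\beta(d_l-g)+\Phi_l\pmod M$.

Fix the present left vertices and sum over the subsets of right vertices. This gives the factor $\prod_v(1-\lambda^{\phi(v)})$. By Fermat's little theorem, each group of $P-1$ right vertices contributes $1$ if $\phi\not\equiv0\pmod M$, and $0$ otherwise. Choosing $j$ vertices of a move has total weight $(-1)^j\binom{P-1}{j}\equiv1\pmod P$. So $\Psi$ counts the choices of one $j\in\{0,\dots,2M\}$ per move for which every $\phi(v)$ is nonzero modulo $M$.

In such a choice, the initial tests force $\Phi_l\equiv0$ for all $l$. Every test then has its intended meaning, so the choice describes an accepting run. Conversely, an accepting run ends with zero counters. Then all totals, and hence all $\Phi_l$, vanish modulo $M$, so every choice describing the run is counted. Each nonzero amount corresponds to exactly two values of $j$. ∎

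### C.4 Counting cliques

Let $G$ have vertex set $[n]=\{1,\dots,n\}$. Put $K=4nL$ and $b_j=1+jK+j^2K^2$, and take $M>3nLb_L$.

No three of the numbers $b_2,\dots,b_L$ satisfy a nontrivial relation modulo $M$ with integer coefficients in $[-n,n]$. Such a relation would hold over the integers, and then separately for each power of $K$. This contradicts the invertibility of a Vandermonde matrix.

Let $S_1=\{0\}$, and let $S_l=\{b_lv:v\in[n]\}$ for $l\ge2$. For $j=2,\dots,L$, the program performs the following round.

1. Execute $\mathsf{move}(1)$ and $\mathsf{test}(1,S_j)$.
2. For $l=2,\dots,j-1$, execute $\mathsf{move}(l)$, $\mathsf{test}(l-1,S_{l-1})$, and $\mathsf{test}(l,\{b_lu+b_jv:u<v,\ uv\in G\})$.
3. Execute $\mathsf{move}(j)$, $\mathsf{test}(j-1,S_{j-1})$, and $\mathsf{test}(j,S_j)$.

Finally, for $l=L,\dots,1$, it executes $\mathsf{move}(l)$ and $\mathsf{test}(l,\{0\})$.

By induction, before round $j$ each counter $l$ with $2\le l<j$ holds $b_lv_l$ for some vertex $v_l$, and all other counters are zero. Step 1 chooses a vertex $v_j$. Each later move of the round preserves $d_{l-1}+d_l$. So the tests and the absence of relations force its amount to be $b_jv_j$. The round succeeds exactly when $v_j$ is larger than, and adjacent to, every earlier vertex. The final phase empties the counters using forced, nonzero amounts.

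Thus the accepting runs correspond bijectively to the $k$-cliques, and Claim C.2 gives their number modulo $P$. By the prime number theorem for arithmetic progressions, there are $n+1$ suitable primes of polynomial magnitude. The number of cliques is at most $2^n$, so the Chinese remainder theorem recovers it. ∎
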